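# The sample complexity of policy optimization over convex policy classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for proximal policy optimization are usually proved state by state, and they can fail once the policy is confined to a parametrized class. We study convex classes, including the linear classes of Fisher–Rao PPO (FR–PPO), and determine how much data they require. For a class of statistical complexity $d$, an $\varepsilon$-stationary policy costs $\tilde\Theta(d/\varepsilon^3)$ episodes. Under gradient dominance with constant $C$, a policy within $\varepsilon$ of the best in the class costs $\tilde\Theta(dC^3/\varepsilon^2)$ episodes. Both statements are up to polynomial factors in the horizon and the number of actions. The lower bounds hold for every learner, already with two actions and a polylogarithmic horizon. The matching algorithm also uses a near-optimal number of batches, which under gradient dominance is polylogarithmic in $1/\varepsilon$. It builds on a variant of the auxiliary occupancy measure of FR–PPO, which also yields monotonic improvement for arbitrary policy classes without concentrability.

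## 1 Introduction

Conservative policy iteration (CPI) [9], TRPO [16] and PPO [17] share one template. They collect episodes near the current policy, build a local surrogate for the value, and improve that surrogate within a policy class. If the class contains all policies, the update separates across states and mirror descent gives global convergence. In practice the states share parameters, and the update does not separate.

Lascu, Šiška and Szpruch [11] introduced FR–PPO, whose penalty is a lifted Fisher–Rao distance. They derive it from a performance bound containing an auxiliary occupancy measure, remove that measure by a concentrability assumption, and apply the update to a convex class of linear policies. Their theory assumes exact expectations. Moreover, as Example 2.4 shows, the linear update can stop at a suboptimal policy even with an exact compatible critic.

What local search can promise on a convex class is *stationarity*: no policy in the class has a large advantage over the current one. When the landscape is gradient dominated, stationarity gives near-optimality within the class. CPI reaches an $\varepsilon$-stationary policy with $O(\varepsilon^{-4})$ episodes, and variance reduction lowers this to $O(\varepsilon^{-3})$ [1]. The elementary lower bound, inherited from bandits, is only of order $\varepsilon^{-2}$.

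This paper closes that gap. The exponent three is necessary, even for a learner with unlimited computation that explores and reuses data in any way.

### 1.1 Our contribution

Write $H$ for the effective horizon and $\Lambda$ for a bound on the policy densities. For finitely many actions, $\Lambda$ can be taken to be their number.

- **Lower bounds (Theorem 3.4, Corollary 3.5).** Every learner needs $\tilde\Omega(d/\varepsilon^3)$ episodes for stationarity, and $\tilde\Omega(dC^3/\varepsilon^2)$ episodes under gradient dominance. The second bound holds even if the output may lie outside the class. This is our main result.
- **A matching method with few batches (Theorem 3.3).** A surrogate that keeps all orders of deviation from the current policy attains both bounds up to a factor $\tilde O(\Lambda^2H^3)$. Under gradient dominance, its error falls geometrically in the number of batches, down to the sampling error. It uses $\tilde O(C\Lambda H)$ batches, and $\tilde\Omega(C)$ are necessary with polynomially many episodes.
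- **FR–PPO without concentrability (Theorems 3.1 and 3.2).** We also average the Fisher–Rao penalty over trajectories containing one random action. The objective then bounds the improvement from below for every parametrization. On gradient dominated convex classes, the exact update converges at rate $1/n$.

### 1.2 Related work

The first relevant line of work studies local search in convex classes [9, 15] and gradient dominance [5]. Agarwal, Bullins and Singh [1] obtain $\varepsilon^{-3}$ episodes for stationarity, and $\varepsilon^{-2}$ for global optimality under coverage and completeness. These upper exponents are theirs. Their method collects fresh data at each of polynomially many steps. Sherman, Koren and Mansour [18, 19] analyze first-order methods under gradient dominance alone. For Euclidean mirror descent with $\varepsilon$-greedy policies, [18] gives the rate $n^{-2/3}$, and its authors do not expect geometric rates without closure. Our geometric rate counts batches rather than optimization steps.

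A second line concerns surrogates. Theorem 3.1 combines the auxiliary measure of [11] with the local-norm viewpoint of [18], whose smoothness constant diverges at deterministic policies. Branching off with one action is the idea of vine sampling in [16]. A KL-type surrogate valid for all parametrizations appears in [21]. Theorem 3.3 uses trajectory importance sampling [13], defensive mixtures [7], and an expansion related to [20]. The failure of statewise mirror descent for coupled policies is also studied in [12].

A third line concerns lower bounds. Arjevani et al. [3] prove an $\varepsilon^{-3}$ bound for stochastic gradient oracles, in a dimension polynomial in $1/\varepsilon$. That result does not exclude a policy learner using $\mathrm{poly}(d)/\varepsilon^2$ episodes. The hardness results for agnostic policy search in [10] concern global optimality. We borrow the noisy chain from [3] and the hidden ascending path from local search [2, 4, 8]. The new step is to fit such a chain into a class of logarithmic complexity without creating stationary points or revealing the path.

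## 2 Preliminaries

### 2.1 Markov decision processes and the lifted Fisher–Rao distance

Consider a discounted MDP $(S,A,P,r,\gamma)$ on Polish spaces, with initial law $\rho$ and $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1-\gamma]$, so $V_\pi$ and $Q_\pi$ take values in $[0,1]$. Put $V(\pi)=\int V_\pi\,\mathrm d\rho$. The occupancy kernel is $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t$, and $d^\pi_\rho=\rho d^\pi$.

Fix a probability measure $\lambda$ on $A$, and identify each policy with its density $\pi(s,a)$. Inner products and norms over actions refer to $\lambda$. For $\xi=\pi'-\pi$, write $\xi_s=\xi(s,\cdot)$. The squared lifted Fisher–Rao distance of [11] at $s$ equals $4\|\xi_s\|_2^2$.

**Lemma 2.1 (Performance difference [9, 11]).** *For $\xi=\pi'-\pi$ and every state $s$,*
$$V_{\pi'}(s)-V_\pi(s)=H\int\langle Q_{\pi'}(s',\cdot),\xi_{s'}\rangle\,d^\pi(\mathrm ds'|s).$$

The usual linear surrogate is
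$$DV(\pi)[\xi]=H\int\langle Q_\pi(s,\cdot),\xi_s\rangle\,d^\pi_\rho(\mathrm ds).$$

### 2.2 Convex policy classes

Unless stated otherwise, $\Pi$ is a convex class of policies with densities at most $\Lambda$. Let $V^*_\Pi=\sup_{\pi\in\Pi}V(\pi)$.

**Definition 2.2 (Complexity).** The class has complexity at most $d\ge1$ if there is a finite set $\mathcal N\subset\Pi-\Pi$ with $\log|\mathcal N|\le d$ and $\Pi-\Pi\subset2\operatorname{conv}\mathcal N$.

The convex hull of a finite class $\Pi_0$ has complexity at most $2\log|\Pi_0|$. A compact convex class of dimension $k$ has complexity at most $k\log5$: take a $\tfrac12$-net of $\Pi-\Pi$ in the norm whose unit ball is $\Pi-\Pi$.

**Definition 2.3 (Stationarity and gradient dominance [9, 18]).** Let
$$\mathcal G(\pi)=\sup_{\bar\pi\in\Pi}DV(\pi)[\bar\pi-\pi].$$
A policy $\pi\in\Pi$ is *$\varepsilon$-stationary* if $\mathcal G(\pi)\le\varepsilon$. For $C\ge1$ and $\varepsilon_0\ge0$, the MDP is *$(C,\varepsilon_0)$-dominated* on $\Pi$ if
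$$V_\Pi^*-V(\pi)\le C\,\mathcal G(\pi)+\varepsilon_0\qquad\text{for all }\pi\in\Pi.$$

A *learner* knows $\Pi$ and observes episodes started from $\rho$. It works in *batches*: the policies for all episodes of a batch are chosen before that batch begins. These policies may be history dependent and need not belong to $\Pi$. Batches of size one give full adaptivity.

### 2.3 Compatible critics do not imply gradient dominance

**Example 2.4.** Take actions $\{0,1\}$, uniform $\lambda$, initial state $s_1$, and $\bar r=1-\gamma$. At $s_1$, action $0$ pays $\gamma\bar r/2$ and leads to an absorbing state, while action $1$ leads to $s_2$. At $s_2$, action $1$ pays $\bar r$, and both actions lead to the absorbing state. All other rewards vanish.

Use one-hot features $\varphi$ on these three states. Add an unreachable state $o$ with $\varphi(o,1)=\varphi(s_1,1)$ and $\varphi(o,0)=\varphi(s_2,0)$. Normalization at $o$ forces each linear policy to play $1$ with the same probability $p$ at $s_1$ and $s_2$. Thus
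$$V=\gamma\bar r\big(p^2+(1-p)/2\big).$$

Every advantage function is linear in the features on the reachable states, so compatibility holds exactly in the sense of [11]. However, $V$ is decreasing on $[0,1/4)$. A projected natural gradient update started there never increases $p$, and its suboptimality stays at least $\gamma\bar r/2$.

The best-in-class conclusion of [11, Theorem 3.8] therefore needs an additional hypothesis. Its proof optimizes separately at each state, which a general linear class does not permit.

## 3 Main results

### 3.1 A surrogate lower bound without concentrability

Let $P_\lambda(\cdot|s)=\int P(\cdot|s,a)\lambda(\mathrm da)$. Define
$$\tilde d^\pi_\rho=d^\pi_\rho P_\lambda d^\pi,\qquad
\|\xi\|_\pi^2=\frac12\int\|\xi_s\|_2^2\,\big(d^\pi_\rho+\tilde d^\pi_\rho\big)(\mathrm ds).$$
One samples $\tilde d^\pi_\rho$ by inserting one action from $\lambda$ between two runs of $\pi$ of geometric length. Unlike the auxiliary measure in [11], it does not depend on the next policy, so it can be sampled before the update.

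**Theorem 3.1 (One-deviation bound).** *For all policies $\pi,\pi'$,*
$$\big|V(\pi')-V(\pi)-DV(\pi)[\pi'-\pi]\big|\le\tfrac{H^2}{2}\|\pi'-\pi\|_\pi^2 .$$

This suggests the update
$$\pi^{n+1}\in\operatorname*{argmax}_{\pi\in\Pi}\Big\{DV(\pi^n)[\pi-\pi^n]-\tfrac{H^2}2\|\pi-\pi^n\|_{\pi^n}^2\Big\}.\tag{1}$$
For any class, convex or not, a policy with a nonnegative objective in (1) is at least as good as $\pi^n$.

**Theorem 3.2 (Convergence of the exact update).** *Let $\Pi$ be convex and $\pi^0\in\Pi$. Every sequence satisfying (1) has $\min_{k<n}\mathcal G(\pi^k)\le2H\sqrt{\Lambda/n}$. If the MDP is $(C,\varepsilon_0)$-dominated, then*
$$V^*_\Pi-V(\pi^n)\le\frac{4C^2H^2\Lambda}{n}+\varepsilon_0.$$

### 3.2 Convergence with sample reuse

The quadratic error of a linear surrogate forces the steps to shrink with the target accuracy. Allowing several deviations per episode keeps one batch useful over a much larger region.

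Fix a tolerance $\tau\in(0,1]$ and set
$$T=\lceil2H\log(4H/\tau)\rceil,\quad \alpha=\frac1{4T\Lambda},\quad J=\lceil2H^2\alpha/\tau\rceil,\quad\eta=\alpha/J.$$

**Algorithm 1.** Start from any $\pi\in\Pi$ and repeat the following $K$ times.

1. Collect $N_0$ episodes of length $T$ with the policy $b=(1-\frac1T)\pi+\frac1T$. Let $G_i$ be their discounted returns, and define
$$\hat V(\pi')=\frac1{N_0}\sum_{i=1}^{N_0}G_i\prod_{t<T}\frac{\pi'(s^i_t,a^i_t)}{b(s^i_t,a^i_t)}.$$
2. Put $\pi_0=\pi$. For $j=0,\dots,J-1$, choose $\bar\pi_j\in\Pi$ maximizing $\hat g_j=D\hat V(\pi_j)[\bar\pi_j-\pi_j]$ to within $\tau$. Set $\pi_{j+1}=(1-\eta)\pi_j+\eta\bar\pi_j$.
3. Replace $\pi$ by $\pi_J$.

Step 2 needs only linear optimization over $\Pi$ and uses no new data.

**Theorem 3.3 (Convergence from samples).** *Let $\delta\in(0,1)$ and $N_0\ge c_0\Lambda T^2(d+\log(4K/\delta))/\tau^2$, where $c_0$ is a large absolute constant. With probability at least $1-\delta$, every step satisfies*
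$$V(\pi_{j+1})-V(\pi_j)\ge\eta\big(\mathcal G(\pi_j)-4\tau\big),\tag{2}$$
*and the following hold.*

1. *Among all $KJ$ steps, the iterate with the smallest $\hat g_j$ has $\mathcal G\le(\alpha K)^{-1}+7\tau$.*
2. *If the MDP is $(C,\varepsilon_0)$-dominated, the final policy satisfies*
$$V^*_\Pi-V(\pi)\le e^{-\alpha K/C}+4C\tau+\varepsilon_0.$$

Taking $\tau=\varepsilon/8$ in the first statement and $\tau=\varepsilon/(8C)$ in the second gives these costs.

| Goal | Batches | Episodes |
|---|---|---|
| $\mathcal G(\pi)\le\varepsilon$ | $\tilde O(\Lambda H/\varepsilon)$ | $\tilde O(\Lambda^2H^3d/\varepsilon^3)$ |
| $V(\pi)\ge V^*_\Pi-\varepsilon-\varepsilon_0$ | $\tilde O(\Lambda HC)$ | $\tilde O(\Lambda^2H^3dC^3/\varepsilon^2)$ |

### 3.3 Matching lower bounds

**Theorem 3.4 (Lower bound for all learners).** *There is an absolute constant $c>0$ with the following property. Let $N,C\ge2$, $0<\varepsilon\le c$ and $\min(d,C)\ge c^{-1}\log(NC)$. Then there exist a convex class $\Pi$ of complexity at most $d$ and a finite family of finite MDPs such that:*

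- *each MDP has two actions, has $H=O(\log^3(NC))$, and is $(C,0)$-dominated on $\Pi$;*
- *if a learner uses at most $N$ episodes in at most $K$ batches, and in every MDP of the family returns with probability at least $1/2$ a policy of value at least $V^*_\Pi-\varepsilon$, then*
$$N\ge\frac{c\,d\,C^3}{\varepsilon^2\log(NC)}\qquad\text{and}\qquad K\ge\frac{c\,C}{\log(NC)}.$$

*The returned policy may be history dependent and may lie outside $\Pi$.*

**Proof ideas.** A policy stores a clock and three reusable registers. The MDP hides about $C$ random keys, each with about $d$ bits. Holding two consecutive keys opens one position of the clock and produces a reward signal of size about $\varepsilon/C$ for the next key. Learning that key costs about $dC^2/\varepsilon^2$ episodes, and the keys must be learned in order.

The main difficulty is to exclude all other stationary points, including saddles. We make the value rise with the clock at open positions and fall with it at closed ones. Along the boundary between these regions, a second signal points to the *previous* key. It supplies an ascent direction without disclosing any later key.

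**Corollary 3.5 (Minimax rates).** *For two actions and the polylogarithmic horizons of Theorem 3.4, both rows of the table are optimal up to logarithmic factors, provided $d$ and $C$ (respectively $d$ and $1/\varepsilon$) are at least logarithmically large. Optimality of the batch counts is among learners using polynomially many episodes. In particular, for any $a>0$, no learner finds $\varepsilon$-stationary policies in general with $\mathrm{poly}(d,H,\Lambda)\,\varepsilon^{-3+a}$ episodes.*

*Proof.* The second row is Theorem 3.4. For the first, apply that theorem with accuracy $c$ and $C=c/\varepsilon$. An $\varepsilon$-stationary policy is then within $c$ of $V^*_\Pi$. For the last claim, take $a<1$, $N=\lceil\varepsilon^{-3+a/2}\rceil$ and $d=\lceil c^{-1}\log(NC)\rceil$, and let $\varepsilon\to0$. ∎

## 4 Limitations and conclusion

Finding a stationary policy in a convex class costs $\tilde\Theta(d/\varepsilon^3)$ episodes, and the gradient dominance constant enters the cost of best-in-class learning cubically. About one random action per episode suffices to attain these rates with a near-optimal number of batches.

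We have not determined the optimal powers of $H$ and $\Lambda$. The hard class has complexity $d$, but its linear dimension can be nearly of order $d+C$. Faster rates may therefore be possible in dimension much smaller than $C$. Theorem 3.2 assumes exact expectations, and Algorithm 1 still makes polynomially many optimization calls.

---

Appendix A treats the exact update, Appendix B the sampled update, and Appendix C the lower bound. We use the standard Hoeffding, Bernstein and Pinsker inequalities [6].

## A Performance bounds and the exact update

### A.1 One-deviation bound: Theorem 3.1

Put $\xi=\pi'-\pi$, $\Delta=V_{\pi'}-V_\pi$ and $R=V(\pi')-V(\pi)-DV(\pi)[\xi]$. Since $Q_{\pi'}-Q_\pi=\gamma P\Delta$, Lemma 2.1 gives
$$R=\gamma H\int\langle P\Delta(s,\cdot),\xi_s\rangle\,d^\pi_\rho(\mathrm ds),\qquad
|\Delta(s)|\le\frac H2\int\|\xi_{s'}\|_1\,d^\pi(\mathrm ds'|s).\tag{3}$$
The inequality uses $\int\xi_{s'}\,\mathrm d\lambda=0$ and $0\le Q_{\pi'}\le1$.

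By Jensen's inequality and $\|\cdot\|_1\le\|\cdot\|_2$,
$$\int\|P\Delta(s,\cdot)\|_2^2\,d^\pi_\rho(\mathrm ds)
\le\int\Delta(s)^2\,(d^\pi_\rho P_\lambda)(\mathrm ds)
\le\frac{H^2}4\int\|\xi_s\|_2^2\,\tilde d^\pi_\rho(\mathrm ds).$$
Apply Cauchy–Schwarz to $R$, followed by $\sqrt{ab}\le(a+b)/2$. ∎

If $\pi'=\pi+\eta(\bar\pi-\pi)$, then $\|\xi_s\|_1\le2\eta$, and (3) also gives
$$|R|\le2H^2\eta^2.\tag{4}$$
In particular, $DV$ is the directional derivative of $V$.

### A.2 Convergence: Theorem 3.2

Every $\xi\in\Pi-\Pi$ satisfies $\|\xi_s\|_2^2\le\|\xi_s\|_\infty\|\xi_s\|_1\le2\Lambda$. Test (1) with $\pi^n+t(\bar\pi-\pi^n)$ and apply Theorem 3.1:
$$V(\pi^{n+1})-V(\pi^n)\ge\max_{0\le t\le1}\big\{t\,\mathcal G(\pi^n)-H^2\Lambda t^2\big\}=\frac{\mathcal G(\pi^n)^2}{4H^2\Lambda}.$$
The equality uses $\mathcal G\le H$. Summing proves the first claim.

Under dominance, the numbers $e_n=V^*_\Pi-V(\pi^n)-\varepsilon_0$ are nonincreasing. While positive, they satisfy $e_{n+1}\le e_n-e_n^2/(4C^2H^2\Lambda)$. Hence $1/e_n$ grows by at least $(4C^2H^2\Lambda)^{-1}$ per step, which proves the second claim. ∎

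## B The sampled update

### B.1 Uniform accuracy of one batch

**Lemma B.1.** *Fix the policy $\pi$ at the start of a batch. With probability at least $1-\delta/K$,*
$$|D\hat V(\pi')[\xi]-DV(\pi')[\xi]|\le\tau$$
*for all $\pi'\in\pi+\alpha(\Pi-\pi)$ and all $\xi\in\Pi-\Pi$.*

*Proof. Bias.* The mean of $\hat V(\pi')$ is the value truncated at time $T$. The derivative of the expected reward at time $t$ in direction $\xi$ is a sum of $t+1$ terms, each of absolute value at most $1-\gamma$. Truncation therefore changes the derivative by at most
$$(1-\gamma)\sum_{t\ge T}\gamma^t(t+1)=\gamma^T(T+H)\le2He^{-T/(2H)}\le\tau/2.$$

*Expansion in the number of deviations.* For one episode with return $G$, let a subscript $t$ denote evaluation at $(s_t,a_t)$. For $\xi^0,\dots,\xi^k\in\Pi-\Pi$, define
$$X_k(\xi^0,\dots,\xi^k)=G\sum_{t_0<T}\frac{\xi^0_{t_0}}{b_{t_0}}
\sum_{\substack{t_1<\dots<t_k<T\\ t_i\ne t_0}}\ \prod_{i=1}^k\frac{\xi^i_{t_i}}{T\Lambda b_{t_i}}\prod_{t\notin\{t_0,\dots,t_k\}}\frac{\pi_t}{b_t}.$$
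If $\pi'=\pi+\alpha\xi'$, then $D\hat V(\pi')[\xi]$ is the sample mean of $\sum_k4^{-k}X_k(\xi,\xi',\dots,\xi')$.

Since $|\xi^i|\le\Lambda$ and $T\ge2$, the inner sum in $X_k$ has absolute value at most
$$\prod_{t\ne t_0}\frac{\pi_t+1/T}{b_t}\le(1-1/T)^{-T}\le4.$$
Thus $|X_k|\le4Y$, where $Y=\sum_t|\xi^0_t|/b_t$. Each summand of $Y$ is at most $\Lambda T$, and its conditional mean given the past is at most $2$. Hence
$$Y\le\Lambda T^2,\qquad \mathbb EY^2\le2\Lambda T^2+4T^2\le6\Lambda T^2.$$

*Concentration.* Put $a=\Lambda T^2(d+\log(4K/\delta))/N_0$. Apply Bernstein's inequality and a union bound over $\mathcal N^{k+1}$, with failure probability $2^{-k-1}\delta/K$. All sample means of $X_k$ on this set are then within $O((k+1)(\sqrt a+a))$ of their expectations.

By multilinearity, the error on $(\Pi-\Pi)^{k+1}$ is at most $2^{k+1}$ times larger. Since $\sum_k4^{-k}2^{k+1}(k+1)=8$, the total sampling error is at most $\tau/2$ when $c_0$ is large. ∎

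### B.2 Convergence: Theorem 3.3

Apply Lemma B.1 conditionally to each batch and take a union bound. Within a batch, $\pi_j$ is a mixture of policies in $\Pi$ that gives $\pi$ weight at least $(1-\eta)^j\ge1-\alpha$. It therefore lies in the region covered by the lemma, and
$$\mathcal G(\pi_j)-2\tau\le\hat g_j\le\mathcal G(\pi_j)+\tau,\qquad DV(\pi_j)[\bar\pi_j-\pi_j]\ge\mathcal G(\pi_j)-3\tau.$$
Now (4) and $2H^2\eta\le\tau$ give (2).

Summing (2) shows that the average of $\mathcal G$ over the $KJ$ steps is at most $(\alpha K)^{-1}+4\tau$. Selecting by $\hat g_j$ loses at most $3\tau$, which proves the first statement.

Under dominance, (2) shows that $e_j=V_\Pi^*-V(\pi_j)-\varepsilon_0-4C\tau$ satisfies $e_{j+1}\le(1-\eta/C)e_j$. Iterating $KJ$ times proves the second statement. ∎

## C The lower bound

Fix integers $L\ge2$, $n\ge c_1\log L$ and $m\ge10n$, where $c_1$ is a large absolute constant. Put $\kappa=1/(1000n)$. Call a quantity *negligible* if its absolute value is at most $(nL)^{O(1)}e^{-n/400}$. By the choice of $c_1$, every negligible quantity below is at most $10^{-9}n^{-1}L^{-2}$.

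### C.1 The policy class and the landscape

**A step function.** Let $\beta(t)=\mathbb P(\mathrm{Bin}(n,t)\ge0.85n)$. Then $0\le\beta'\le n$, $|\beta''|\le n^2$ and $\beta'(0)=\beta'(1)=0$. Integrating $((\beta')^2)'$ from either endpoint gives $(\beta')^2\le2n^2\min(\beta,1-\beta)$. We also use the Moore–Shannon inequality [14], which is the Efron–Stein inequality [6] for this monotone event:
$$t(1-t)\beta'(t)\ge\beta(t)(1-\beta(t)).\tag{5}$$

Put $\omega=e^{-n/200}$. Choose a $C^1$ function $\psi$ with $0\le\psi'\le2$ that equals $0$ on $[0,\omega]$, the identity on $[3\omega,1-3\omega]$, and $1$ on $[1-\omega,1]$. Set $\phi=\psi\circ\beta$. By Hoeffding's inequality,
$$\phi=0\text{ on }[0,0.8],\qquad\phi=1\text{ on }[0.9,1].$$
Moreover $0\le\phi'\le2n$, and both $\phi-\beta$ and $\phi'-\beta'$ are negligible. Thus $\phi$ satisfies (5) up to a negligible error.

**The class.** A parameter $\theta=(z,y)$ consists of a *clock* $1\ge z_1\ge\dots\ge z_L\ge0$ and three *registers* $y^0,y^1,y^2\in[0,1]^m$. Put $z_0=1$ and $z_{L+1}=0$. We use the norm
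$$|\theta|=\sum_{j=1}^L|z_j|+\frac1m\sum_{a,l}|y^a_l|.$$

A state may display one coordinate of $\theta$. The policy $\pi_\theta$ then plays $1$ with probability equal to that coordinate. At all other states it plays $0$. These policies form the convex hull $\Pi$ of $(L+1)8^m$ deterministic policies, so $\Pi$ has complexity at most $5m$.

**The keys.** Let $c^{-1},c^0,\dots,c^{L+2}\in\{0,1\}^m$ be the keys, where superscripts are indices. Key $i$ belongs to register $i\bmod3$. Its *agreement* is the affine function
$$v_i=1-\frac1m\sum_l\big|y^{i\bmod3}_l-c^i_l\big|.$$
Call the keys *separated* if any two differ in at least $0.4m$ positions.

**The landscape.** For $0\le j\le L$, define
$$q_j=\phi(v_j)\phi(v_{j+1}),\qquad p_j=\phi(z_j)-\phi(z_{j+1}),\qquad w_j=p_jq_j.$$
Here $q_j$ measures whether position $j$ is open, and $(p_j)$ is a probability vector describing the clock's position. Put
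$$W=\sum_jw_j,\qquad\chi=\phi\big(\tfrac{1+W}2\big),\qquad B=\phi\big(\phi\big(\tfrac{1+w_L}2\big)\big),\qquad x=\frac1L\sum_{j=1}^Lz_j.$$
With $h_j=(v_{j-1}+v_j+v_{j+1})/3$, the forward and backward signals are
$$I^+=\sum_jw_jh_{j+1},\qquad I^-=\sum_jw_jh_j+\tfrac1{10}p_0h_0.$$
Finally, set
$$f=5\chi+(2\chi-1)x+B+\frac\kappa L\big[\chi I^++(1-\chi)I^-\big].\tag{6}$$
Let $\theta^*$ have $z_1=\dots=z_L=1$, with keys $L,L+1,L+2$ in its registers.

### C.2 Absence of spurious stationary points

A *move* is a direction $\theta'-\theta$ with $\theta'$ feasible. In this subsection, $D$ denotes the derivative along the move under discussion.

**Lemma C.1.** *Suppose the keys are separated. At every $\theta$, either some move has $Df\ge\kappa/(750L)$, or the move to $\theta^*$ has $Df\ge\kappa|\theta^*-\theta|/(30L)$.*

*Proof.* Differentiating (6) gives
$$Df=\Gamma\,D\chi+(2\chi-1)Dx+DB+\frac\kappa L\,E,\qquad E=\chi DI^++(1-\chi)DI^-,$$
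where $\Gamma=5+2x+\frac\kappa L(I^+-I^-)\ge4.9$. Call $j$ *active* if $w_j>0$. We use five facts.

**(a)** By separation, at most one key per register has $v_i>0.8$. Hence at most two of the $q_j$ are positive, and if there are two they are adjacent.

**(b)** If $j$ is inactive, then $w_j$ is at its minimum, so $Dw_j\ge0$ along every move.

**(c)** We have $D\chi\ge0$ if $DW\ge0$, and $D\chi=0$ if $W\le0.6$. Likewise, $DB\ge0$ if $Dw_L\ge0$, and $DB=0$ if $\chi<0.8$. Summation by parts gives
$$W=q_0+\sum_{l=1}^L(q_l-q_{l-1})\phi(z_l).\tag{7}$$

**(d)** If only the clock moves, (a) gives $|DI^\pm|\le9n$. If also $D\chi,DB\ge0$ and $(2\chi-1)Dx\ge1/(30L)$, then $Df\ge1/(50L)$.

**(e)** To *install* a key is to move its register to that key. Let $\sigma$ be the sum of $1-v_i$ over the installed keys. Then $|Dh_j|\le\sigma/3$ for every $j$. If every installed key occurs in $h_j$, then $Dh_j=\sigma/3$.

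**Case 1: $\chi\ge2/3$.** Here $W>0.6$. Let $j$ be the smallest active index. The active indices lie in $\{j,j+1\}$.

*Suppose $j<L$ and $v_{j+2}<0.9$.* Install key $j+2$. This fixes $q_j$ and does not decrease $q_{j+1}$, so all $Dw_i\ge0$. By (e),
$$DI^+\ge W\sigma/3,\qquad DI^-\ge-(W+0.1)\sigma/3.$$
Hence $E\ge\frac\sigma3\big((2\chi-1)W-0.1\big)\ge\sigma/30$. Since $\sigma>0.1$, we get $Df\ge\kappa/(300L)$.

*Suppose $j<L$ and $v_{j+2}\ge0.9$.* Then $q_{j+1}\ge q_j>0$, and all other $q_i$ vanish. Also $p_j>0$ implies $z_{j+1}<0.9$. Move $z_1,\dots,z_{j+1}$ to $1$. By (7), $DW\ge0$. Moreover $Dw_L\ge0$ and $Dx\ge0.1/L$, so (d) applies.

*Suppose $j=L$.* Move to $\theta^*$. All $Dw_i\ge0$, and $|\theta^*-\theta|=L\,Dx+\sigma$. The estimate for $E$ in the first subcase holds with one extra term, coming from $Dp_0\ge-2nL\,Dx$. Therefore
$$Df\ge\Big(\frac13-\frac{\kappa n}5\Big)Dx+\frac{\kappa\sigma}{30L}\ge\frac\kappa{30L}|\theta^*-\theta|.$$

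**Case 2: $\chi\le1/3$, $W>0.6$, and some positive index is active.** Let $j\ge1$ be the largest active index. The active indices lie in $\{j-1,j\}$.

If $v_{j-1}<0.9$, install key $j-1$. All $Dw_i\ge0$, and
$$DI^-\ge(W-0.1)\sigma/3,\qquad DI^+\ge-W\sigma/3.$$
Again $E\ge\sigma/30$, so $Df\ge\kappa/(300L)$.

Otherwise $q_{j-1}\ge q_j>0$, and all other $q_i$ vanish. Also $p_j>0$ implies $z_j>0.8$. Move $z_j,\dots,z_L$ to $0$. Then $DW\ge0$ by (7), and $Dx\le-0.8/L$, so (d) applies.

**Case 3: $\chi\le1/3$, and Case 2 does not hold.** Here $W<0.8$.

Suppose first that no positive index is active, that $p_0>0.6$, and that $\min(v_{-1},v_0,v_1)<0.9$. Install keys $-1,0,1$. All $Dw_i\ge0$, and
$$DI^-\ge(W+0.06)\sigma/3,\qquad DI^+\ge-W\sigma/3.$$
Thus $E\ge\sigma/75$ and $Df\ge\kappa/(750L)$.

If one of these three conditions fails, move the whole clock to $0$.

- If a positive index is active or $p_0\le0.6$, then $z_1>0.8$ and $W\le0.6$. Hence $D\chi=0$.
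- If $v_{-1},v_0,v_1\ge0.9$, then $q_0=1$ and all other $q_j$ vanish. Hence $W=1-\phi(z_1)<0.8$, which gives $z_1>0.8$ and $DW\ge0$.

In both situations (d) applies.

**Case 4: $1/3<\chi<2/3$.** Here $0.6<W<0.8$. Choose $j$ maximizing $q_j$. Move $z_l$ to $1$ for $l\le j$ and to $0$ for $l>j$. At the same time, install every key with $v_i>0.8$.

Let $U,U'$ be independent with law $(p_i)$. The sequence $(q_i)$ is unimodal by (a). By (5) and (7), the clock contributes to $DW$, up to a negligible error, at least
$$\sum_l|q_l-q_{l-1}|\,\phi(z_l)(1-\phi(z_l))\ge\tfrac12\mathbb E|q_U-q_{U'}|\ge\operatorname{Var}(q_U).$$
Inequality (5) also gives $Dq_i\ge q_i(1-q_i)$ up to a negligible error. So the registers contribute at least $\mathbb E[q_U(1-q_U)]$, with the same proviso. These two lower bounds sum to $W(1-W)\ge0.16$, so $DW\ge0.15$.

At $t=(1+W)/2$ we have $t(1-t)\le0.16$ and $\chi(1-\chi)\ge2/9$. A further use of (5) gives $D\chi\ge0.1$. Finally $|Dx|\le1$ and $|DI^\pm|\le14n$, so
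$$Df\ge0.49-\tfrac13-0.014>0.1.\qquad∎$$

### C.3 Realization by a short MDP

A *probe* is one time step that displays a coordinate of $\theta$ and records the action. A *reading* consists of two stages.

1. Probe $n$ independent uniform positions in each register. Key $i$ *passes* if at least $0.85n$ of the actions in its register agree with it. It is *accepted* if it is the only passing key of that register. Let $\hat q_j$ indicate that keys $j$ and $j+1$ are both accepted.
2. For $l=1$, and for each $l\in\{1,\dots,L\}$ with $\hat q_{l-1}+\hat q_l>0$, probe $z_l$ a total of $n$ times. Let $\hat\phi_l$ indicate at least $0.85n$ ones.

Put $\hat\phi_0=1$, $\hat\phi_{L+1}=0$, and
$$\hat w_j=\hat q_j(\hat\phi_j-\hat\phi_{j+1}),\qquad \hat W=\sum_j\hat w_j,\qquad\hat p_0=1-\hat\phi_1.$$
At most two $\hat q_j$ are nonzero, and if there are two they are adjacent. So a reading takes at most $7n$ probes, and $\hat W,\hat w_L\in[-1,1]$.

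A *vote* on $X\in\{\hat W,\hat w_L\}$ makes $n$ readings and tosses a coin of bias $(1+X)/2$ after each. It returns $1$ if there are at least $0.85n$ heads, and $0$ otherwise.

An episode uses fresh randomness for each of the following steps.

1. Let $\hat\chi$ be a vote on $\hat W$.
2. Take $n$ votes on $\hat w_L$. Let $\hat B$ indicate that at least $0.85n$ of them return $1$.
3. Probe a uniform clock coordinate and call the action $\hat x$.
4. Make one more reading. Define coefficients $g_i$ by the following identity of linear forms in $(v_i)$:
$$\sum_ig_iv_i=\hat\chi\sum_j\hat w_jh_{j+1}+(1-\hat\chi)\Big(\sum_j\hat w_jh_j+\tfrac1{10}\hat p_0h_0\Big).$$
These satisfy $\sum_i|g_i|\le2.1$.
5. Probe one uniform position in each register. Let $\hat v_i$ indicate that the action in the register of key $i$ agrees with that key.

Set
$$\hat f_0=5\hat\chi+(2\hat\chi-1)\hat x+\hat B,\qquad\hat f=\hat f_0+\frac\kappa L\sum_ig_i\hat v_i.$$
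The state records the displayed coordinates, the actions, the lists of passing keys and the coin tosses. It does not record individual agreements or the $\hat v_i$.

Pad the episode to $T_0=O(n^3)$ steps with zero reward, and take $\gamma=1-1/T_0$. Fix $\zeta\in(0,1/32]$. The episode then *succeeds* with probability $\frac12+\zeta\hat f$ and enters an absorbing state with reward $1-\gamma$. Otherwise it enters an absorbing state with reward $0$. This defines a finite MDP for every choice of keys, and every policy has value
$$\gamma^{T_0}\big(\tfrac12+\zeta\,\mathbb E\hat f\big),\qquad\text{where }\gamma^{T_0}\ge\tfrac14.\tag{8}$$

**Lemma C.2.** *For separated keys, the MDP is $(10^8nL,0)$-dominated on $\Pi$. Any policy of value at least $V^*_\Pi-\zeta/16$, in $\Pi$ or not, makes key $L$ pass during its episode with probability at least $0.7$.*

*Proof.* Let $F(\theta)=\mathbb E_{\pi_\theta}\hat f$. By independence, $F$ is obtained from (6) by two substitutions. Each $\phi(v_i)$ becomes the probability $k_i$ that key $i$ is accepted, and every other $\phi$ becomes $\beta$.

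The difference $\beta(v_i)-k_i$ is the probability that key $i$ passes together with another key of its register. In any such pair, one key has agreement at most $0.8$. By Hoeffding's inequality, the probability is therefore negligible, even after fixing the position and action of one probe. Its derivative in a register coordinate is $1/m$ times a sum of $n$ differences of such conditional probabilities. Hence its Lipschitz constant for $|\cdot|$ is negligible too.

Sums of $O(L)$ terms, products, and the boundedly many compositions in (6) preserve these estimates, because $|\beta''|\le n^2$. Thus $F-f$ has negligible supremum and negligible Lipschitz constant.

Every move has norm at most $L+3$. Lemma C.1 now gives
$$\sup_{\theta'}DF(\theta)[\theta'-\theta]\ge\frac\kappa{1000L}\min(1,|\theta-\theta^*|).\tag{9}$$
In particular, $\theta^*$ is the only maximizer of $F$.

On $\{|\theta-\theta^*|\le0.1\}$, we have $f=6+x+\frac\kappa Lh_{L+1}$, so $F$ is $2$-Lipschitz there. Since $F$ takes values in $[-2,8]$, it follows that
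$$F(\theta^*)-F(\theta)\le100\min(1,|\theta-\theta^*|)\qquad\text{for all }\theta.$$
Together with (8) and (9), this proves dominance.

For the second claim, $F(\theta^*)\ge6.99$, while $\hat f\le6.01+\hat B$ always. A policy of the stated value has $\mathbb E\hat f\ge6.74$, so $\mathbb P(\hat B=1)\ge0.73$. In a reading where key $L$ does not pass, $\hat w_L=0$ and the associated coin is fair. Hoeffding's inequality therefore shows that the event "$\hat B=1$ and key $L$ never passes" has negligible probability. ∎

### C.4 The keys must be learned in order

Put $\mu=\zeta\kappa/L$ and $M=\lfloor1/(3000\mu^2)\rfloor$.

**Lemma C.3.** *Let $n\ge c_1\log(NL)$, and draw the keys independently and uniformly. Suppose a learner uses at most $N$ episodes in at most $K$ batches, after which its output is run for one more episode. If $K<L-1$ or $N<(L-1)Mm/10$, then key $L$ passes in that episode with probability at most $0.1$.*

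*Proof. Step 1: each episode needs at most one noisy key bit.* A *copy* of a key bit is an independent bit that equals it with probability $\frac12+\frac52\mu$. We can generate the success indicator as follows.

With probability $|g_i|/5$, draw a copy of the bit of key $i$ at the position probed in step 5. If $g_i>0$, declare success when the copy equals the action. If $g_i<0$, declare success when it differs. With the remaining probability $u=1-\sum_i|g_i|/5\ge0.58$, use a coin of bias
$$\frac12+\frac1u\Big(\zeta\hat f_0+\frac\mu2\sum_ig_i\Big)\in[0,1].$$
The overall success probability is $\frac12+\zeta\hat f$, as required.

The observations therefore depend on the keys only through the passing lists and these copies. Since policies are fixed within a batch, we may draw all of its success indicators when the batch ends.

*Step 2: the first $M$ copies reveal little.* For one copy, the KL divergence between its laws under the two values of the bit is at most $60\mu^2$. By Pinsker's inequality, the two laws of $M$ copies are at total variation distance $t\le0.1$. They can thus be written as $(1-t)\nu+t\nu_0$ and $(1-t)\nu+t\nu_1$, with a common law $\nu$.

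Accordingly, mark each key bit *exposed* with probability $t$, independently of everything else. The first $M$ copies of an unexposed bit are drawn from $\nu$ and are independent of its value. Except with probability $(L+4)e^{-m/50}$, every key has at most $0.2m$ exposed bits. Fix exposure marks with this property.

*Step 3: locked keys rarely pass.* Call key $i\ge2$ *locked* in a batch if fewer than $Mm/10$ copies of its bits were drawn in earlier batches. Keys $-1,0,1$ are always unlocked. The final episode counts as one extra batch.

Fix $i\ge2$. Consider the modified experiment in which key $i$ is always declared not to pass. It agrees with the real experiment until that key first passes, and it depends on $c^i$ only through copies. Reveal a bit of $c^i$ if it is exposed, or when its $(M+1)$-st copy is requested. Conditionally on the history and the revealed bits, the remaining bits are independent and uniform.

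While key $i$ is locked, at most $0.3m$ of its bits are revealed. Fix a reading in such a batch. To analyze it, also reveal each probed bit of $c^i$ after the corresponding action has been chosen. At most $0.3m+n\le0.4m$ bits are known at any point. Each of the $n$ probes therefore agrees with the key with conditional probability at most $0.4+0.6/2=0.7$.

By Hoeffding's inequality, this reading meets the passing threshold with probability at most $e^{-n/25}$. An episode contains at most $2n^2$ readings. Hence, in the real experiment, the probability that some locked key passes is at most
$$(L+4)\big(e^{-m/50}+2n^2(N+1)e^{-n/25}\big)\le0.1.$$

*Step 4: counting.* Suppose no locked key passes. Let $i^*$ be the largest unlocked index in a batch. Then $\hat q_j\ne0$ implies $j+1\le i^*$, so $g_i=0$ for $i>i^*+1$. No copy of a key beyond $i^*+1$ has therefore been drawn by the end of that batch.

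Thus $i^*$ starts at $1$ and increases by at most one per batch. Before key $L$ can pass, each of the keys $2,\dots,L$ must be unlocked. This takes at least $L-1$ batches and $(L-1)Mm/10$ copies. Each episode supplies at most one copy. ∎

### C.5 Episode and batch complexity: Theorem 3.4

Choose
$$n=\lceil c_1\log(NC)\rceil,\qquad m=\lfloor d/5\rfloor,\qquad L=\lfloor C/(10^8n)\rfloor,\qquad\zeta=16\varepsilon.$$
If $c$ is small enough, the hypotheses give $L\ge2$, $m\ge10n$ and $\zeta\le1/32$.

Take the family of MDPs with separated keys. The class has complexity at most $d$, and $H=T_0=O(n^3)$. By Lemma C.2, each MDP is $(C,0)$-dominated.

Uniform keys are separated with probability at least $1-(L+4)^2e^{-m/50}\ge0.99$. By Lemma C.2, the output of a learner as in the theorem makes key $L$ pass with probability at least $0.99\cdot0.5\cdot0.7>0.1$. Lemma C.3 therefore forces
$$K\ge L-1=\Omega(C/n)$$
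and
$$N\ge\frac{(L-1)Mm}{10}=\Omega\Big(\frac{mL^3n^2}{\varepsilon^2}\Big)=\Omega\Big(\frac{dC^3}{\varepsilon^2n}\Big).$$
Since $n=O(\log(NC))$, decreasing $c$ if necessary completes the proof. ∎
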